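# REPLAY-GAP THRESHOLDS FOR COUPLED EXAMPLES: EXACT MARGINS AND ARBITRARY STEP SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study constant-step online logistic regression with any finite number of orthogonal common examples and one rare example that interferes with all of them. The rare example is replayed in bursts, and successive replay times have ratio at most $R$. Let $\eta$ be the step size and $Q$ the rare example's squared norm. For $\eta Q\le4$ we determine exactly which $R$ guarantee retention, together with the worst-case limiting margin. A sharp switching threshold was previously known only for two examples, with smaller steps and with the critical ratio undecided. At that ratio, retention and recurrent failure each occur on an open set of initializations. For larger steps we prove a corrected guarantee whose constant is optimal over geometries, and we show that the bound 4 cannot be raised. The guarantees allow varying burst lengths, need no lower bound on the ratios, and bound the number of failing bursts uniformly over schedules. Orthogonality cannot simply be dropped: with two correlated common examples, every upper-gap bound can fail.

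## 1 INTRODUCTION

Is replaying at the last permitted moment the worst that a schedule can do? An early replay raises the rare margin. It also lowers every interfering common margin, so the common updates that follow are stronger. With several common examples these aftereffects decay at different rates, and their combined sign is not evident.

Anonymous (2026) proved that geometric replay determines the worst-case threshold for one interfering pair. That theorem assumes bursts of a fixed length $B$, replay ratios bounded away from one, and, apart from one special instance, a step restriction implying $\eta Q\le1/B$. It leaves the critical ratio open. For several orthogonal common examples, the same paper controls switching only in a small neighborhood of a reference ratio.

Our main result is a global switching guarantee for that whole coupled family, at every step size. For $\eta Q\le4$ it gives the exact threshold and the exact worst-case margin, and we also decide the endpoint. Even for a pair, this enlarges the general step range by a factor of at least $4B$.

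We then show two ways in which the opening question has a negative answer. If $\eta Q>4$, a burst that starts at a higher margin can finish at a lower one, and a schedule can exploit this. If the common examples are correlated, extra replay can cause a later misclassification at any step size.

**Relation to prior work.** The closest results are Theorems 2 and 3 of Anonymous (2026). We take from that paper the model, the burst response, logarithmic centering, the limiting gap map with its geometric reference cycle, and the elementary growth argument in Appendix B.1. We prove every fact that we use. Its planar invariant region and compactness argument are replaced here by an ordering of weighted averages and an adaptive comparison path.

Max-margin convergence is known for gradient descent (Soudry et al., 2018), including arbitrary constant steps on nondegenerate data (Wu et al., 2023). It is also known for fixed-step stochastic gradient descent (Nacson et al., 2019) and for cyclic or random task visits (Jung et al., 2025). In those settings every example has positive frequency. Evron et al. (2023) train each task to convergence. Dai et al. (2026) study a sampler that bounds rehearsal gaps, whereas our gaps may grow geometrically.

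Two classical ideas enter the proof. Tangent lines followed by summation by parts give the standard proof of weighted majorization inequalities (Fuchs, 1947). Counting mistakes by the decrease of a squared distance goes back to Novikoff (1962); Herbster and Warmuth (2001) use moving comparators. The two-phase motion in Appendix D resembles the minimum-margin paths of Xiao and Jia (2026).

## 2 MODEL

Fix $d\ge1$. The signed common examples and the signed rare example are

$$z_i=a_ie_i\quad(1\le i\le d),\qquad z_*=(-b_1,\dots,-b_d,c),\qquad a_i,b_i,c>0. \tag{1}$$

The case $d=1$ covers every noncollinear pair with negative inner product. An update on example $\zeta$ is

$$w_n=w_{n-1}+\frac{\eta\,\zeta}{1+\exp(\zeta\cdot w_{n-1})}.$$

Common examples follow a fixed cyclic order, which pauses during rare updates. *Retention* means that all $d+1$ margins are positive at every sufficiently large $n$.

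A *burst* is a maximal run of rare updates, and there are infinitely many. The *clock* $\tau$ counts common updates. Burst $k$ has length $B_k$, occurs at clock $\tau_k$, and starts from rare margin $m_k$. Put $\tau_0=0$. A schedule is *$(B,R)$-admissible* if, for some $\bar B,T$ and all $k\ge1$,

$$\tau_k\le\max\{T,R\tau_{k-1}\},\qquad B_k\le\bar B,\qquad B_k\ge B\ \text{ whenever }\tau_k\ge T. \tag{2}$$

Such a schedule may alternate between logarithmically sparse replay and replay after every common update. For fixed $B$, call $R>1$ *safe* if every $(B,R)$-admissible schedule has retention from every $w_0$. Let $R^*$ be the supremum of the safe ratios.

Common updates lower the rare margin and rare updates raise it. Hence $\liminf_n z_*\cdot w_n=\liminf_k m_k$.

## 3 AN UPPER-GAP GUARANTEE AT EVERY STEP SIZE

Put

$$Q=\|z_*\|^2,\qquad \kappa=\frac1{c^2}\sum_i\frac{b_i}{a_i},\qquad F(m)=m+\frac{\eta Q}{1+e^m},\qquad S_B(m)=\frac{F^B(m)-m}{Q}.$$

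The lowest margin that $B$ rare updates can produce from a margin of at least $m$ is

$$\Psi(m)=\min_{x\ge m}F^B(x).$$

Define

$$R_s=\exp\frac{\Psi(0)}{Q\kappa},\qquad R_c=\exp\frac{S_B(0)}{\kappa}.$$

Then $1<R_s\le R_c$, and $R_c$ is the geometric threshold of Anonymous (2026).

**Theorem 1 (Coupled switching guarantee).** *Let $d,B\ge1$, $\eta>0$ and $0<\kappa\log R<B\eta$. The equation*

$$\Psi(m_*)-m_*=Q\kappa\log R \tag{3}$$

*has a unique root. For every $(B,R)$-admissible schedule and every $w_0$,*

$$\liminf_n z_*\cdot w_n\ge m_*,\qquad \liminf_n\frac{z_i\cdot w_n}{\log n}>0\quad(1\le i\le d). \tag{4}$$

*For every $\epsilon>0$,*

$$\#\{k:m_k\le m_*-\epsilon\}\le C_\epsilon(1+\|w_0\|^2), \tag{5}$$

*where $C_\epsilon$ depends only on $\epsilon$, the data, $\eta,B,R,\bar B$ and $T$. If $R<R_s$, then $m_*\ge Q\kappa\log(R_s/R)>0$, so $R$ is safe.*

**Proof mechanism.** Sort the common examples by their interference $a_ib_i$, and measure each coordinate's displacement from the geometric reference cycle. In the limiting dynamics, the weighted running averages of these displacements stay ordered under every admissible gap and every burst. This order keeps the rare margin above $m_*$. We then build an ordered path whose bursts respond to those of the learner. The squared distance between the two paths grows only by summable errors, and each burst counted in (5) reduces it by a fixed amount. Appendix A gives the proof.

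## 4 THE EXACT THRESHOLD AND ITS ENDPOINT

If $\eta Q\le4$, then $F$ is increasing. Thus $\Psi=F^B$, $R_s=R_c$, and (3) reads $S_B(m_*)=\kappa\log R$.

**Theorem 2 (Exact worst case).** *Assume $\eta Q\le4$, with any $d,B\ge1$.*

1. *A ratio $R>1$ is safe if and only if $R<R_c$.*
2. *In Theorem 1, every schedule with $B_k=B$ and $\tau_{k+1}/\tau_k\to R$ has $\liminf_n z_*\cdot w_n=m_*$, from every $w_0$.*
3. *Fix a schedule with $B_k=B$ and $\tau_k=\gamma R_c^k+O(k)$, where $\gamma>0$. One nonempty open set of initializations has retention. Another has $m_k<0$ for all large $k$.*

This contains Theorem 2 of Anonymous (2026), where the burst times $t_k$ count all updates and eventually satisfy $1<R_-\le t_k/t_{k-1}\le R_+<R_c$. Indeed $\tau_k=t_k-O(\log t_k)$, so those schedules are $(B,R)$-admissible for every $R>R_+$. For $d=1$, letting $R\downarrow R_+$ gives

$$\liminf_n z_*\cdot w_n\ \ge\ S_B^{-1}(\kappa\log R_+)\ \ge\ \frac{Q}{c^2}\cdot\frac{b_1}{a_1}\log\frac{R_c}{R_+}.$$

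The earlier bound is the last expression without the factor $Q/c^2>1$.

The endpoint is unsafe in either clock. If $\tau_{k+1}=\lfloor R_c\tau_k\rfloor$, then $t_k=\tau_k+(k-1)B+1$ also satisfies $t_{k+1}\le R_ct_k$ for large $k$.

## 5 LARGE STEPS

**Theorem 3 (Two-sided threshold bound).** *For every geometry (1), every $B$ and every $\eta>0$,*

$$R_s\le R^*\le\min\{R_c,\ R_s^{Q/c^2}\}. \tag{6}$$

*If $R$ exceeds the right side, then for every $w_0$ some schedule with $B_k=B$ and ratios eventually in an interval $[R_-,R]$, $R_->1$, has $\liminf_k m_k<0$.*

**Corollary 4 (Optimal constants).** *Fix $d$ and $B$.*

1. *For each value of $\eta Q$, the largest $\Theta$ such that $Q\kappa\log R<\Theta$ implies safety in every geometry is $\Theta=\Psi(0)$.*
2. *For each value $\eta Q>4$, we have $R^*<R_c$ whenever $c^2/Q$ is close enough to one.*
3. *For fixed data and $\eta\to\infty$, $\log R^*$ has order $\log\eta$, whereas $\log R_c\ge\eta/(2\kappa)$.*

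*Proof.* By (6), $\Psi(0)\le Q\kappa\log R^*\le(Q/c^2)\Psi(0)$. Both $\Psi(0)$ and $F^B(0)=Q\kappa\log R_c$ depend only on $\eta Q$ and $B$. Letting $c^2/Q\to1$ proves part 1.

If $\eta Q>4$, then $F'(0)<0$, and Appendix A.1 shows that the later factors of $(F^B)'(0)$ are positive. Hence $\Psi(0)<F^B(0)$, which gives part 2.

For $m\ge0$ we have $F^B(m)\ge m+\tfrac12\eta Qe^{-m}\ge1+\log(\eta Q/2)$. Also $F^B(\log(\eta Q))\le\log(\eta Q)+B$. So $\Psi(0)=\log\eta+O(1)$, while $S_B(0)\ge\eta/2$. □

For example, take $d=B=1$, $z_*=(-1,4)$ and $\eta Q=16/3$. Then $\Psi(0)=\log3+4/3$, and $\tfrac{17}{16}\Psi(0)<8/3=F(0)$, so $R^*<R_c$. This step lies inside the range $\eta Q<8$ in which Anonymous (2026) shows that $R_c$ is the threshold for geometric schedules.

## 6 CORRELATED COMMON EXAMPLES

**Proposition 5 (No safe ratio).** *Take the linearly independent, hence separable, examples*

$$z_1=(-40,40,1),\qquad z_2=(-4,-2,1),\qquad z_*=(1,0,0).$$

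*For all $\eta>0$, $B\ge1$, $R>1$ and $w_0$, some schedule with $B_k=B$ and ratios eventually in an interval $[R_-,R]$, $R_->1$, has $m_k\le-1$ infinitely often.*

Both common examples interfere with $z_*$, as in (1). Only their orthogonality has been removed. After a spell of frequent replay, their margins recover one after the other, and the two recoveries together remove more rare margin than the replay supplied.

## 7 INTERPRETATION AND LIMITS

**What the threshold means.** In the family (1) with $\eta Q\le4$, earlier or longer bursts never lower the limiting worst margin. Corollary 4 and Proposition 5 show that this conclusion can fail when either hypothesis is removed.

**What remains open.** For a fixed geometry with $\eta Q>4$, we determine $\log R^*$ only within the factor $Q/c^2$. The bound (5) counts failing bursts but does not locate the last one. We do not characterize the nonorthogonal datasets that admit a safe ratio, and we treat one rare example. All conclusions concern training margins, and none relies on numerical computation.

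## REFERENCES

Anonymous. Replay-gap thresholds: Sharp burst guarantees and coupled retention. Manuscript submitted to ICLR 2027, 2026.

C. Dai, N. Roongjirarat, and F. Ye. Beyond class marginals: Bounding rehearsal gaps without freezing class co-occurrence. arXiv:2609.25735, 2026.

I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. *ICML*, 2023.

L. Fuchs. A new proof of an inequality of Hardy–Littlewood–Pólya. *Matematisk Tidsskrift B*, 1947.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 1, 2001.

H. Jung, H. Cho, and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. *ICLR*, 2025.

M. S. Nacson, N. Srebro, and D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.

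A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

J. Xiao and H. Jia. Ideal paths for approximating logistic gradient descent trajectories at large initialization. arXiv:2610.04142, 2026.

**Proof dependencies.** Appendix A proves Theorem 1. Appendix B uses its coordinates to prove Theorem 2. Appendix C derives Theorem 3 from Appendices A and B.1. Appendix D proves Proposition 5 and needs only the growth bound in B.1.

## A PROOF OF THE COUPLED SWITCHING GUARANTEE

### A.1 The scalar root

We first show that $S_B$ is strictly decreasing for every $\eta$. Always $F'<1$. Suppose $F'(m)<0$ and put $g=F(m)-m$. Since $1-F'(m)=g/(1+e^{-m})$, we have $g>1+e^{-m}$. For every $x\ge F(m)$,

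$$1-F'(x)<\eta Qe^{-x}\le g(1+e^{-m})e^{-g}<g^2e^{-g}<1.$$

So in the chain rule for $(F^B)'$, all factors after a negative one are positive. Therefore $(F^B)'<1$ and $S_B'<0$. The limits of $S_B$ at $-\infty$ and $+\infty$ are $B\eta$ and $0$. It follows that

$$\Psi(m)-m=\min_{0\le u\le B\eta Q}\{u+QS_B(m+u)\}$$

is continuous and decreases strictly from $B\eta Q$ to $0$. This gives the unique root of (3).

If $R<R_s$, the root is positive. Since $\Psi$ is nondecreasing, $m_*+Q\kappa\log R=\Psi(m_*)\ge\Psi(0)$. This is the last inequality of Theorem 1.

From now on write

$$s=\kappa\log R,\qquad M=m_*+Qs=\Psi(m_*).$$

Because $\Psi\le F^B$, we have $s\le S_B(m_*)$.

### A.2 Ideal states and the gap map

Put $\mu_i=a_ib_i$ and relabel so that $\mu_1\le\dots\le\mu_d$. Set

$$\alpha_i=\frac{\eta a_i^2}{d},\qquad A_i=\frac{R-1}{Re^{\mu_is}-1},\qquad \ell=\Big(\frac1{a_1},\dots,\frac1{a_d},c\kappa\Big).$$

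Then $1>A_1\ge\dots\ge A_d>0$ and $z_*\cdot\ell=0$. Define $p_*$ by $z_i\cdot p_*=\log(\alpha_iA_i)$ and $z_*\cdot p_*=M$.

An *ideal state* is a vector $\tilde w$ with a clock $\tau>0$. Give it coordinates $y_1,\dots,y_d$ and $h_0,\dots,h_d$ by

$$\alpha_iy_i=e^{z_i\cdot\tilde w},\qquad \tilde w=\ell\log\tau+p_*+(-b_1h_1,\dots,-b_dh_d,\,ch_0).$$

With weights $q_0=c^2$ and $q_i=b_i^2$,

$$X_i:=\frac{y_i}{\tau}=A_ie^{-\mu_ih_i},\qquad \tilde m:=z_*\cdot\tilde w=M+\sum_{i=0}^dq_ih_i. \tag{7}$$

There are two operations. A *push* of size $\sigma\ge0$ adds $\sigma z_*$ to $\tilde w$; it adds $\sigma$ to every $h_i$. An *ideal step* adds one to $\tau$ and to every $y_i$, and fixes the last coordinate of $\tilde w$.

Consider a gap of ideal steps that multiplies the clock by $r\in[1,R]$. It sends $X_i$ to $(X_i+r-1)/r$. Put $\theta=(1-1/r)/(1-1/R)\in[0,1]$, so that

$$1/r+\theta=1+\theta/R. \tag{8}$$

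Since $(r-1)/(rA_i)=\theta(e^{\mu_is}-1/R)$, the gap sends $h_i$ to $H_i(h_i)$, where

$$H_0(h)=h-\kappa\log r,\qquad H_i(h)=-\frac1{\mu_i}\log\Big(\frac{e^{-\mu_ih}}r+\theta e^{\mu_is}-\frac\theta R\Big).$$

For $i\ge1$, differentiation gives

$$H_i'(h_i)=\frac{X_i}{X_i+r-1}\in(0,1]. \tag{9}$$

As $X_i$ decreases in $h_i$, each $H_i$ is increasing and concave on $\mathbb R$.

**Lemma 6.** *For $h\ge0$, we have $H_0(h)\ge H_1(h)\ge\dots\ge H_d(h)\ge-s$.*

*Proof.* Let $i\ge1$. By (8) and convexity of the exponential,

$$e^{-\mu_iH_i(0)}=1-\theta+\theta e^{\mu_is}\in[e^{\theta\mu_is},e^{\mu_is}].$$

Concavity of $x\mapsto1-e^{-x}$ gives $\theta\ge\log r/\log R$. Hence $-s\le H_i(0)\le-\kappa\log r$. By (9), $-s\le H_i(h)\le H_0(h)\le h$.

Now let $1\le i<d$, and put $u=e^{-\mu_ih}$, $v=e^{\mu_is}$ and $W=e^{-\mu_iH_i(h)}$. Both $W$ and $1$ lie in $[u,v]$, and $W+\theta/R=u/r+\theta v$. Let $L$ be the affine function that agrees at $u$ and $v$ with the convex function $\varphi(t)=t^{\mu_{i+1}/\mu_i}$. Using (8),

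$$\varphi(W)+\frac\theta R\le L(W)+\frac\theta RL(1)=\frac{\varphi(u)}r+\theta\varphi(v).$$

This says that $e^{-\mu_{i+1}H_i(h)}\le e^{-\mu_{i+1}H_{i+1}(h)}$. □

### A.3 An invariant order

Define the running averages

$$Q_j=\sum_{i=0}^jq_i,\qquad \bar h_j=\frac1{Q_j}\sum_{i=0}^jq_ih_i,$$

so that $\tilde m=M+Q\bar h_d$. Call a state *ordered* if

$$1\ge X_1\ge\dots\ge X_d,\qquad \bar h_0\ge\bar h_1\ge\dots\ge\bar h_d.$$

The second chain is equivalent to $h_{j+1}\le\bar h_j$ for all $j<d$.

**Lemma 7.** *Pushes preserve ordered states. A gap of ratio $r\in[1,R]$ takes an ordered state with $\tilde m\ge M$ to an ordered state with $\tilde m\ge m_*$.*

*Proof.* A push multiplies $X_i$ by $e^{-\mu_i\sigma}$ and shifts all averages equally, so it preserves both chains. A gap applies to each $X_i$ the same increasing map, which fixes $1$. It therefore preserves the first chain.

For the second chain, put $D_i=H_i'(h_i)$. By (9), $1=D_0\ge D_1\ge\dots\ge D_d$. For each $j\le d$, summation by parts gives

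$$\sum_{i=0}^jq_iD_i(h_i-\bar h_j)=\sum_{l=0}^{j-1}(D_l-D_{l+1})\,Q_l\,(\bar h_l-\bar h_j)\ge0.$$

The hypothesis $\tilde m\ge M$ gives $\bar h_j\ge\bar h_d\ge0$. For $i\le j$, concavity and Lemma 6 yield

$$H_i(h_i)\ge H_i(\bar h_j)+D_i(h_i-\bar h_j)\ge H_j(\bar h_j)+D_i(h_i-\bar h_j).$$

Averaging with weights $q_i$ shows that $\bar h_j^{\rm new}\ge H_j(\bar h_j)$. For $j<d$ it follows that

$$\bar h_j^{\rm new}\ge H_{j+1}(\bar h_j)\ge H_{j+1}(h_{j+1})=h_{j+1}^{\rm new}.$$

For $j=d$ it follows that $\bar h_d^{\rm new}\ge-s$. The new margin is thus at least $M-Qs=m_*$. □

### A.4 The comparison path

Fix an admissible schedule. We may enlarge $T$ in (2), and will do so in A.6. The constants in A.4 and A.5 depend only on the data, $\eta,B,R$ and $\bar B$. In particular, they do not depend on $T\ge2$.

Start the path just after the first burst with $\tau_k\ge T$. Use the state $h=0$, which is ordered and has margin $M$. At each later common update, take an ideal step. When a later burst moves the learner's margin from $m$ to $m^+=m+Q\sigma$, push the path from margin $\tilde m$ to

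$$\tilde m^+=\max\big\{M,\ \tilde m,\ \min\{m,\tilde m\}+Q\sigma\big\}. \tag{10}$$

Denote the size of this push by $\tilde\sigma$. By Lemma 7 and induction, the path is always ordered and always has $\tilde m\ge m_*$.

**Lemma 8.** *At every such burst, $0\le\tilde\sigma\le Ce^{-\tilde m}$. The quantity $\|w-\tilde w\|^2$ decreases by some $g_k\ge0$. If $m\le m_*-\epsilon$, then*

$$g_k\ge\epsilon\min\{\epsilon/Q,\ S_B(m_*-\epsilon)-s\}>0.$$

*Proof.* Put $\Lambda=\bar B\eta Q$. The learner's burst satisfies $QS_B(m)\le Q\sigma\le\Lambda\min\{1,e^{-m}\}$. The last entry in (10) can exceed $\tilde m$ only if $m>\tilde m-\Lambda$. In that case the excess is at most $\Lambda e^\Lambda e^{-\tilde m}$. Also $M-\tilde m\le e^{M-\tilde m}$. This proves the bound on $\tilde\sigma$.

Both vectors move parallel to $z_*$, so

$$Qg_k=(\tilde m-m)^2-(\tilde m^+-m^+)^2.$$

Whenever $m\ge m_*$, we have $m^+\ge F^B(m)\ge M$. There are three cases.

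- If $m\ge\tilde m$, then $\tilde m+Q\sigma\le\tilde m^+\le m^+$. Thus $0\le m^+-\tilde m^+\le m-\tilde m$.
- If $m_*\le m<\tilde m$, then $\tilde m^+-m^+=(\tilde m-m-Q\sigma)_+$.
- If $m<m_*$, then $\sigma\ge S_B(m)>s$. Since $M\le\tilde m+Qs$, we get $0\le\tilde m^+-m^+\le(\tilde m-m-Q(\sigma-s))_+$.

In each case $g_k\ge0$. For the last claim, apply $x^2-(x-t)_+^2\ge x\min\{x,t\}$ in the third case, with $x=\tilde m-m\ge\epsilon$ and $t=Q(\sigma-s)$. □

### A.5 Growth without a lower ratio bound

**Lemma 9.** *Let $\delta=\min_i b_i/(a_i+b_i)$. Along the path, $y_i\ge\tau^\delta/C$. Up to clock $\tau$,*

$$\sum_{\rm pushes}\tilde\sigma\le C\log\tau,\qquad \sum_{\rm ideal\ steps}\frac1{y_i}\le C\log\tau.$$

*Proof.* Order gives $h_0\ge\bar h_d\ge-s$, and $X_i\le1$ gives $h_i\ge\mu_i^{-1}\log A_i$. By (7) and Lemma 8, for $0\le i\le d$,

$$-C\le q_ih_i\le\tilde m+C,\qquad \tilde\sigma\le C\min\{1,e^{-q_ih_i}\}. \tag{11}$$

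Fix $i\ge1$ and put $\chi=b_i/a_i$, so that $e^{-q_ih_i}=(X_i/A_i)^\chi$. By (11), a push multiplies $y_i$ by at least a constant $\rho\in(0,1)$. It also lowers $y_i$ by at most $\mu_i\tilde\sigma y_i\le Cy_i^{1+\chi}\tau^{-\chi}$. Since $\delta\le\chi/(1+\chi)$, there is a constant $0<\gamma\le\min\{A_i,1/2\}$ such that this loss is at most $1/2$ whenever $y_i\le\gamma\tau^\delta$.

We claim that $y_i\ge\rho\gamma\tau^\delta$ throughout. This holds initially. An ideal step raises the left side by one and the right side by at most $1/2$, and it is followed by at most one push. If $y_i>\gamma\tau^\delta$ before that push, the factor $\rho$ preserves the claim. Otherwise the push loses at most $1/2$, which also preserves it.

By (11), each push raises $e^{q_0h_0}$ by at most a constant, while ideal steps lower it. Thus $e^{q_0h_0}\le C\tau$. Since $h_0=\sum\tilde\sigma-\kappa\log(\tau/\tau_{\rm start})$, the first sum is at most $C\log\tau$. Finally,

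$$\sum_{\rm ideal\ steps}\log\Big(1+\frac1{y_i}\Big)=\log\frac{y_{i,\rm end}}{y_{i,\rm start}}+\mu_i\sum_{\rm pushes}\tilde\sigma\le C\log\tau.$$

The $y_i$ are bounded below, so this bounds the second sum. □

### A.6 Transfer to the discrete iterates

Let $n_i$ count updates on $z_i$, so that $|dn_i-\tau|<d$. To account for the phase of the common cycle, define $\hat w=\tilde w+\xi$ by

$$e^{z_i\cdot\hat w}=\alpha_i(y_i+dn_i-\tau),\qquad \xi_{d+1}=0.$$

By Lemma 9, enlarging $T$ makes all $y_i$ as large as we wish along the entire path. Then $\|\xi\|\le C\tau^{-\delta}$, and a push changes $\xi$ by at most $C\tilde\sigma\tau^{-\delta}$. From here on, constants may also depend on $T$.

Put $\Delta=w-\hat w$, observed after each common update and each complete burst. Fix a finite horizon, and let $K$ be the maximum of $\|\Delta\|$ from the start of the path to that horizon. We use the following bound twice: if an observed value is $\Delta'+e$, then $\|\Delta'+e\|^2\le\|\Delta'\|^2+2K\|e\|$.

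*Common updates.* Consider an update on $z_i$. Put $\nu=\eta a_i^2$, $f(x)=x+\nu/(1+e^x)$ and $\hat x=z_i\cdot\hat w$. Only coordinate $i$ of $w$ and of $\hat w$ changes. The learner's margin is transformed by $f$, and $\hat x$ becomes

$$\log(e^{\hat x}+\nu)=f(\hat x)+O(y_i^{-2}).$$

Choose $T$ so that always $\hat x\ge\nu+\log\nu$. The chord slope of $\nu/(1+e^x)$ between $\hat x$ and any $x$ then lies in $[-1,0]$. For $|x-\hat x|\ge\nu$ this follows from the range of the function. Otherwise it follows from the derivative bound $\nu e^{\nu-\hat x}\le1$. Hence $|f(x)-f(\hat x)|\le|x-\hat x|$ for all $x$. The update therefore raises $\|\Delta\|^2$ by at most

$$CK\tau^{-\delta}/y_i. \tag{12}$$

*Bursts.* With $\xi$ held fixed, Lemma 8 shows that $\|\Delta\|^2$ changes by $-g_k-2(\sigma-\tilde\sigma)\,z_*\cdot\xi$. After including the change in $\xi$, the total change is at most

$$-g_k+C\tau^{-\delta}(\sigma+\tilde\sigma+K\tilde\sigma). \tag{13}$$

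*Summation.* The last coordinate of $\Delta$ changes only at bursts, by $c(\sigma-\tilde\sigma)$. Up to clock $\tau$, we therefore have $\sum\sigma\le C\log\tau+2K/c$. With Lemma 9, this bounds the positive terms of (12) and (13) over clocks in $[2^j,2^{j+1})$ by $C(1+K)(j+1)2^{-j\delta}$. Summing over $j$ gives, at every observation time within the horizon,

$$\|\Delta\|^2+\sum g_k\le\|\Delta_{\rm start}\|^2+C(1+K).$$

The path starts at a clock of at most $RT$. Only boundedly many updates precede it, each of bounded length, so $\|\Delta_{\rm start}\|\le\|w_0\|+C$. Consequently

$$K\le C(1+\|w_0\|),\qquad \sum_kg_k\le C(1+\|w_0\|^2),$$

independently of the horizon.

Lemma 8 now gives (5), and (5) gives the first part of (4). Lemma 9 and the bound on $K$ give $z_i\cdot w_n\ge\delta\log\tau-O(1)$. This also holds inside bursts, whose lengths are bounded. Since $n\le(\bar B+1)(\tau+1)$, the second part of (4) follows. This proves Theorem 1. □

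For later use, (11) and the bound on $K$ also show that along each admissible trajectory, for $\tau\ge1$,

$$\|w_n-\ell\log\tau\|=O(1+|z_*\cdot w_n|). \tag{14}$$

## B GEOMETRIC SCHEDULES AND THE ENDPOINT

### B.1 An upper bound on the margin

Let $\eta>0$ be arbitrary, and suppose $B_k=B$ and $\tau_{k+1}/\tau_k\to R>1$. At all late times,

$$z_i\cdot w\ge\log\tau-C, \tag{15}$$

where $C$ is independent of $w_0$ and of any finite prefix.

To see this, note that the margin of $z_i$ is at least $-O(k)$ after burst $k$. It becomes nonnegative within $O(k)=o(\tau_k)$ common updates. After that, each update on $z_i$ raises $e^{z_i\cdot w}$ by at least $\eta\|z_i\|^2/2$. So (15) holds at the end of the gap. The next burst lowers the margin by a bounded amount, and the next gap raises $\log\tau$ by a bounded amount. This argument requires only that the common examples have nonnegative inner products with one another.

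Suppose $m_k\ge x$ for all large $k$. The last coordinate of $w$ before burst $k$ is then at most $cS_B(x)k+O(1)$. With (15),

$$x\le m_k\le c^2\big(S_B(x)k-\kappa\log\tau_k\big)+O(1).$$

Dividing by $k$ gives $S_B(x)\ge\kappa\log R$.

If $\eta Q\le4$, this forces $x\le m_*$. Together with Theorem 1, it proves part 2 of Theorem 2. For arbitrary $\eta$ and $R>R_c$, some $x<0$ has $S_B(x)<\kappa\log R$, and so $\liminf_km_k<0$.

The schedule $\tau_{k+1}=\lfloor R\tau_k\rfloor$, with $\tau_1$ large, is of this type and is $(B,R)$-admissible. It satisfies $\tau_k=\gamma R^k+O(1)$ with $\gamma>0$, because $\tau_k/R^k$ decreases by at most $R^{-k-1}$ at step $k$.

### B.2 Both signs at the critical ratio

Assume the hypotheses of part 3 of Theorem 2. Use A.2 with $R=R_c$, so that $m_*=0$ and $s=S_B(0)$. Let $p_k=w-\ell\log\tau_k-p_*$, evaluated just after burst $k$. Put

$$D_i=\frac{e^{-\mu_is}}R,\qquad D=\operatorname{diag}(D_1,\dots,D_d,1),\qquad \beta=-S_B'(0)\in(0,1/Q].$$

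*Linearization.* Suppose $\|p_k\|\le1$ and $k$ is large. In the next gap, each update on $z_i$ adds $\eta a_i^2+O(1/\tau_k)$ to $e^{z_i\cdot w}$. The total is $\alpha_i(\tau_{k+1}-\tau_k)+O(1)$. In centered coordinates, the gap therefore agrees with the ideal gap of ratio $R$ up to $O(kR^{-k})$. For that ratio, $H_0(h)=h-s$, while $H_i(0)=-s$ and $H_i'(0)=D_i$ for $i\ge1$. Taylor expansion gives

$$m_{k+1}=z_*\cdot Dp_k+O(E_k),\qquad p_{k+1}=Jp_k+O(E_k), \tag{16}$$

where $J=(I-\beta z_*z_*^\top)D$ and $E_k=\|p_k\|^2+kR^{-k}$.

*Spectrum.* Use the inner product $x^\top Dy$, with norm $\|\cdot\|_D$. In it, $J$ is self-adjoint and $0\preceq J\preceq D$. By the min-max principle, all eigenvalues of $J$ except the largest lie in $[0,1/R)$. To locate the largest, consider

$$f(\lambda)=\frac{c^2}{1-\lambda}-\sum_{i=1}^d\frac{b_i^2D_i}{\lambda-D_i},\qquad \frac1R\le\lambda<1.$$

For $x>0$ we have $1/x-1<1/(e^x-1)<1/x$. Also $\sum_ib_i^2/(\mu_is)=c^2/\log R$. Hence

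$$f(1/R)=c^2+\frac{c^2}{R-1}-\sum_i\frac{b_i^2}{e^{\mu_is}-1}<c^2+\sum_ib_i^2=Q\le\frac1\beta.$$

Since $f(\lambda)\to\infty$ as $\lambda\uparrow1$, some $\lambda\in(1/R,1)$ has $f(\lambda)=1/\beta$. The vector $v=(D-\lambda I)^{-1}z_*$ satisfies $z_*\cdot Dv=1/\beta>0$ and $Jv=\lambda v$. Rescale it by a positive factor so that $\|v\|_D=1$. This mode decays more slowly than the discretization error in (16).

*Trapping regions.* Decompose $p=\phi v+p^\perp$ orthogonally in the same inner product. Choose $\epsilon>0$ so that $\|p^\perp\|_D\le\epsilon|\phi|$ implies $|z_*\cdot Dp^\perp|\le\frac12|\phi|\,z_*\cdot Dv$. Fix $\lambda_0\in(1/R,\lambda)$ and set

$$U_k^\pm=\{p:\ \lambda_0^k<\pm\phi<\rho,\ \ \|p^\perp\|_D<\epsilon|\phi|\}.$$

On these sets, both remainders in (16) are at most $\omega|\phi|$, where $\omega=C(\rho+k(R\lambda_0)^{-k})$. Choose $\rho$ small and then $k_0$ large. For $k\ge k_0$ the sets are then nonempty, lie in the unit ball, and satisfy

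$$\omega<\min\Big\{\lambda-\lambda_0,\ 1-\lambda,\ \epsilon\Big(\lambda_0-\frac1R\Big),\ \frac{z_*\cdot Dv}2\Big\}.$$

If $p_k\in U_k^\pm$, it follows that $\lambda_0<\phi_{k+1}/\phi_k<1$ and

$$\|p_{k+1}^\perp\|_D\le(\epsilon/R+\omega)|\phi_k|<\epsilon|\phi_{k+1}|.$$

So $p_{k+1}\in U_{k+1}^\pm$, and $m_{k+1}$ has the strict sign of $\phi_k$. The common margins tend to infinity because $p_k$ stays bounded.

Each update fixes the directions orthogonal to its example and adds a bounded continuous function to that example's margin. It is therefore continuous and onto, and so is the map $w_0\mapsto p_{k_0}$. The preimages of $U_{k_0}^+$ and $U_{k_0}^-$ are the two open sets in part 3.

Part 1 follows from Theorem 1 when $R<R_c$ and from B.1 when $R>R_c$. When $R=R_c$, apply part 3 to the schedule at the end of B.1. This proves Theorem 2. □

## C A FAILING SCHEDULE FOR LARGE STEPS

Theorem 1 gives $R_s\le R^*$, and B.1 handles $R>R_c$. It remains to treat $R_s^{Q/c^2}<R\le R_c$. Write $\psi=\Psi(0)=F^B(x)$, where $0\le x<\psi$. Choose $\epsilon>0$ with $\psi+2\epsilon<c^2\kappa\log R$.

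**The schedule.** Use bursts of length $B$, beginning at a clock $\tau_1\ge1/(R-1)$. If burst $k$ ends at rare margin $m^+$, give the following gap a target:

- Type I: if $m^+\ge\psi+\epsilon$, the target is $x$.
- Type II: otherwise, the target is $\min\{m^+,0\}-\epsilon$.

End the gap as soon as the rare margin is at most the target or the clock reaches $\lfloor R\tau_k\rfloor$. In the latter case call the gap *full*. For each $w_0$ this defines a deterministic $(B,R)$-admissible schedule.

**Loss in a full gap.** By Theorem 1, all common margins tend to infinity. So a single common update changes the rare margin by $o(1)$. Each update on $z_i$ adds $\eta a_i^2+o(1)$ to $e^{z_i\cdot w}$, and rare updates reduce it. Hence $e^{z_i\cdot w}\le(1+o(1))\alpha_i\tau$, and a full gap multiplies this quantity by at least $R-o(1)$. A late full gap therefore lowers the rare margin by at least

$$\sum_i\frac{b_i}{a_i}\log R-o(1)=c^2\kappa\log R-o(1)>\psi+2\epsilon. \tag{17}$$

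In comparison, a burst that starts above $x$ raises the margin by at most $QS_B(x)\le\psi$.

**Recurrent failure.** A type II target lies at most $\psi+2\epsilon$ below $m^+$. By (17), every late type II gap reaches its target and ends at a margin of at most $-\epsilon$.

Suppose all late gaps had type I. If one of them reached its target, it would end at $x+o(1)$. The next burst would end at $\psi+o(1)$ and produce a type II gap. So all late gaps would be full and would end above $x$. By (17), $m_k$ would then fall by at least $2\epsilon$ per cycle while staying above $x$, which is impossible. Hence $\liminf_km_k\le-\epsilon$.

**The lower ratio bound.** Every gap is full or ends at a margin of at most $x$. For large $k$, therefore, $m_k>x$ implies $m_{k+1}\le m_k$, while $m_k\le x$ implies $m_{k+1}\le x+B\eta Q$. Together with Theorem 1, this shows that the rare margin is bounded. By (14), each common update then lowers it by $O(1/\tau)$. A gap that is not full lowers it by at least $\epsilon$, so its length is at least a fixed multiple of $\tau_k$. Full gaps have ratio $R-o(1)$. This supplies $R_->1$ and proves Theorem 3. □

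## D FAILURE WITH CORRELATED COMMON EXAMPLES

For the data of Proposition 5,

$$\|z_1\|^2=3201,\qquad \|z_2\|^2=21,\qquad z_1\cdot z_2=81,\qquad 21e_3=z_1+20z_2+120z_*.$$

Neither common margin decreases during a gap. In this appendix, constants depend only on $\eta,B$ and $R$. The *mass* of an example over a time interval is the sum of the scalar coefficients of its updates.

Take any finite prefix that ends in a burst at a large clock. We extend it to a later burst with $m_k\le-1$, using ratios in an interval $[R_-,R]$ that does not depend on the prefix. Repeating the extension proves the proposition.

**Settling.** Continue with $\tau_{k+1}=\lfloor R\tau_k\rfloor$. If some later $m_k\le-1$, the extension is complete. Otherwise let $p_k=w-e_3\log\tau_k$, evaluated just before burst $k$. By (15) and $m_k>-1$, eventually $\zeta\cdot p_k\ge-C$ for each $\zeta\in\{z_1,z_2,z_*\}$.

During burst $k$ and the following gap, $\zeta$ has mass at most $Ce^{-\zeta\cdot p_k}$. Hence $\|p_{k+1}-p_k\|\le C$. Since $te^{-t}\le1$, we also get

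$$\|p_{k+1}\|^2\le\|p_k\|^2+C-2\log(\tau_{k+1}/\tau_k)\,e_3\cdot p_k.$$

The three examples form a basis in which $e_3$ has positive coefficients. The lower bounds on $\zeta\cdot p_k$ thus give $e_3\cdot p_k\ge\|p_k\|/C-C$. So $\|p_k\|^2$ falls by at least one per cycle outside a fixed ball. With bounded increments, this yields $\limsup_k\|p_k\|\le C$.

**Frequent replay.** Fix a large $G$, and then a late burst at clock $\tau$. Starting with that burst, use gaps of $\lfloor\epsilon\tau\rfloor$ common updates. Stop after the first burst at which the accumulated rare mass exceeds $G$.

The rare margin stays below $G+C$, so the number of bursts required is bounded in terms of $G$. The common margins stay above $\log\tau-40G-C$. For a small enough $\epsilon=\epsilon(G)<R-1$, the total common mass is therefore at most one and the clock stays below $2\tau$. For large $\tau$, the ratios lie in $[1+\epsilon/3,R]$. At the end of this phase,

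$$z_1\cdot w=\log\tau-40G+O(1),\qquad z_2\cdot w=\log\tau-4G+O(1),\qquad z_*\cdot w=G+O(1),$$

with errors independent of $G$. We take $\tau$ large enough that both common margins are positive.

**One long gap.** Now run the longest gap of ratio at most $R$, and let $\lambda_1,\lambda_2$ be the two common masses in it. For large $G$ it contains at least $\lfloor\tau e^{-4G}\rfloor$ updates. During that initial segment, $z_2$ has mass at most $C$. By the increment bound in B.1, the margin of $z_1$ meanwhile reaches $\log\tau-4G-C$. By the end of the whole gap, the margin of $z_2$ has reached $\log\tau-C$. Therefore

$$3201\lambda_1\ge36G-C,\qquad 81\lambda_1+21\lambda_2\ge4G-C.$$

Since $\frac{172}7\cdot\frac{36}{3201}>\frac14$, the rare margin falls by

$$40\lambda_1+4\lambda_2=\frac4{21}(81\lambda_1+21\lambda_2)+\frac{172}7\lambda_1\ge\Big(\frac{16}{21}+\frac14\Big)G-C=\frac{85}{84}G-C.$$

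It ends at a value of at most $C-G/84$. A choice of $G$ depending only on $\eta,B$ and $R$ makes this at most $-1$. That choice also fixes $\epsilon$ and $R_-$ independently of the prefix, which proves Proposition 5. □
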